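# The least number of rational pieces in a regular reformulation of the KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-piece NCP function used by Wang and Pu turns the complementarity conditions for m constraints into an equation made of 3^m rational formulas. We ask how many formulas are needed. We consider Lipschitz, positively homogeneous reformulations that have a continuously differentiable squared norm, are smooth at strictly complementary pairs, and give nonsingular Newton matrices for positive definite problems. The formulas need not be defined at degenerate solutions. In this class the least number is exactly 2m+1, whereas it is 3^m if one scalar function is applied to each constraint. The optimal map constructed here is strongly semismooth, and twice continuously differentiable away from degenerate solutions. The lower bound 2m+1 holds for every proper cone of dimension m.

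*Keywords:* Constrained optimization; NCP function; Piecewise rational map; Semismooth Newton method; Borsuk–Ulam theorem

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,\tag{NLP}$$

with Lagrangian $L(x,\lambda)=f(x)+\lambda^Tg(x)$. Its KKT conditions say that $\nabla_xL=0$ and that $(-g(x),\lambda)$ belongs to

$$\Gamma=\{(a,b)\in R^m\times R^m:\ a\ge0,\ b\ge0,\ a^Tb=0\}.$$

Many Newton-type and QP-free methods describe $\Gamma$ by an equation $\Psi(a,b)=0$.

The usual $\Psi$ applies the Fischer–Burmeister function [1] to each pair $(a_i,b_i)$. Qi [2] identified a class of scalar functions with the same good properties. Wang and Pu [3] use a function of Zhou and Pu [4] that contains no square root:

$$\psi(a,b)=\begin{cases}3a-a^2/b,& b>0,\ -3b\le a\le b,\\ 3b-b^2/a,& a>0,\ -3a\le b\le a,\\ 9a+9b,&\text{otherwise.}\end{cases}\tag{1}$$

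The price is a division into cases. The map $\Phi_1=(\psi(a_i,b_i))_{i\le m}$ of [3] consists of $3^m$ rational formulas. Are three formulas needed for one constraint, and must their number grow exponentially with $m$?

In this paper we answer both questions for maps satisfying assumptions A1–A4 below, which describe the properties of $\Phi_1$. The least number of formulas is **exactly $2m+1$** (Theorem 5.1). Thus $\psi$ is optimal for one constraint. The map $\Phi_1$ is optimal among componentwise maps, but coupling the constraints gives an exponential saving. Our optimal map only needs to know which of the $2m$ inequalities $a\ge0$, $b\ge0$ is most violated, if any.

We know of no earlier work on this count. The closest results concern the number of polynomial inequalities that describe a set, namely the Bröcker–Scheiderer theory [5] and the bounds for polyhedra in [6]. Counting the cases of an algorithm by topology goes back to Smale [7]. Piecewise rational maps in general are studied in [8].

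The construction borrows three known devices:

- the Chen–Harker–Kanzow–Smale smoothing function [9], with its parameter tied to the residual as in [10];
- Padé approximation of the square root [11];
- integrals of a type used for quasi-invariants [12], which are related to splines on a subdivided simplex [13].

## 2. Preliminaries

### 2.1. Definitions and first propositions

Write $u=(a,b)=(u_1,\dots,u_{2m})$ and

$$s=a+b,\qquad z=a-b,\qquad R=s-|z|=2\min(a,b),\qquad \delta=\|R\|.$$

Norms are Euclidean, and operations on vectors are componentwise. A dot denotes the derivative in a direction $\dot u=(\dot a,\dot b)$, and $\partial\Psi$ is Clarke's generalized Jacobian [14]. A point of $\Gamma$ is *degenerate* if some $(a_i,b_i)$ is $(0,0)$, and *strictly complementary* otherwise. The degenerate points form the set $\Gamma_0$.

**Definition 2.1.** A *formula* is a quotient $P/Q$ of a polynomial map by a scalar polynomial. It *serves* $u$ if $Q(u)\ne0$ and $\Psi(u)=P(u)/Q(u)$. The map $\Psi$ *has $k$ pieces* if there are $k$ formulas such that every $u\notin\Gamma_0$ is served by one of them.

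No restriction is placed on the shape of the pieces. A formula may be indeterminate on $\Gamma_0$, as $a^2/b$ is at the origin.

**Assumptions** on $\Psi:R^{2m}\to R^m$.

- **A1:** $\Psi$ is Lipschitz and positively homogeneous of degree one, and its zero set is $\Gamma$.
- **A2:** $\|\Psi\|^2$ is continuously differentiable.
- **A3:** $\Psi$ is continuously differentiable near each strictly complementary point.
- **A4:** For every $u$ and $(V_a,V_b)\in\partial\Psi(u)$, the matrix $V_a+V_bM$ is nonsingular for every symmetric positive definite $M$.

We have $\dot a^T\dot b>0$ exactly when $\dot a\ne0$ and $\dot b=M\dot a$ for such an $M$. Hence A4 is equivalent to

$$V\in\partial\Psi(u),\quad V\dot u=0\quad\Longrightarrow\quad \dot a^T\dot b\le0.\tag{2}$$

**Proposition 2.1.** *The map $\Phi_1$ satisfies A1–A4 and has $3^m$ pieces.*

**Proof.** The first formula in (1) differs from the second by $-(a-b)^3/(ab)$ and from the third by $-(a+3b)^2/b$. So $\psi$ is $C^1$ away from the origin. Its gradient is $(3-2r,r^2)$ or $(r^2,3-2r)$ with $-3\le r\le1$. These vectors are bounded and nonnegative, and their entries sum to at least 2. Since $\psi$ is a homogeneous NCP function, A1–A3 and (2) follow. □

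The same computation shows that $\psi$ is not $C^2$ on the ray $a=-3b<0$, contrary to [3, Proposition 2.1(III)].

For comparison, we first settle the count when only continuity is required. The argument follows a chain of faces, as in [6].

**Proposition 2.2.** *A continuous map on $R^{2m}$ with zero set $\Gamma$ needs at least $m+1$ pieces. The function $\sum_ia_i^2b_i^2+\max(0,-s_1,\dots,-s_m)$ attains this number.*

**Proof.** Let $S_k=\{(a,0):a_{k+1}=\dots=a_m=0\}$, and let $O_k$ be its subset on which $a_1,\dots,a_k>0$.

Fix $1\le k\le m$. Each point of $O_{k-1}$ is a limit of points of $S_k\setminus\Gamma$ served by one formula $P_j/Q_j$. This $P_j$ is not identically zero on $S_k$, and by continuity it vanishes at the limit. Finitely many proper algebraic subsets of $S_{k-1}$ cannot cover $O_{k-1}$. So some $P_{j_k}$ vanishes identically on $S_{k-1}$ but not on $S_k$.

Since $O_m\subset\Gamma\setminus\Gamma_0$, some $P_{j_{m+1}}$ likewise vanishes identically on $S_m$. The indices $j_1,\dots,j_{m+1}$ are distinct. The last assertion is immediate. □

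### 2.2. A rational substitute for the square root

For an integer $p\ge4$, let

$$H(v,q)=\frac{\sum_k\binom p{2k}v^{p-2k}q^k}{\sum_k\binom p{2k+1}v^{p-2k-1}q^k}.$$

The denominator is positive for $v>0$ and $q\ge0$. Also $H(v,v^2)=v$.

**Lemma 2.1.** *For $d>0$ and $w\ge0$, put $E(d,w)=H(w+d,w^2)-w$, $y=d/(d+2w)$ and $G=1+y+\dots+y^{p-1}$. Then $E=d\,y^{p-1}/G$, and*

$$0\le E\le \frac dp,\qquad 0\le E_d\le\min\Big(\frac1p,\ py^{p-1}\Big),\qquad |E_w|\le2\min(1,py^p).$$

**Proof.** For $w>0$ the binomial theorem gives $H=w(1+y^p)/(1-y^p)$. Hence $E=d\,\phi(y)$, where

$$\phi(y)=y^{p-1}/G=1\Big/\sum_{k<p}y^{-k}\le\min(1/p,\ y^{p-1}).$$

Differentiation gives $E_d=py^{p-1}/G^2$ and $E_w=-2y^2\phi'(y)$. Now use $G\ge\max(1,py^{(p-1)/2})$ and $0\le y\phi'\le(p-1)\phi$. The case $w=0$ follows by continuity. □

## 3. Description of the reformulation

**Algorithm 3.1** (evaluation of $\Psi(u)$).

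*Step 0. Parameters.* Take $\varepsilon\in(0,1/10]$ and $\kappa=\varepsilon/(8m)$. Take $C_1,C_2$ as in Lemma 3.2 and $p$ as in Lemma 4.1. If $u\in\Gamma_0$, set $\Psi(u)=0$ and stop.

*Step 1. Infeasibility.* Let $\mu=\max(0,-u_1,\dots,-u_{2m})$. If $\mu=0$, set $\nu=0$. Otherwise set

$$\nu=\frac{I_1}{I_0},\qquad I_k=\int_0^\mu\xi^k\pi(\xi,u)\,d\xi,\qquad \pi(\xi,u)=\prod_{j=1}^{2m}(\xi+u_j)^2.$$

*Step 2. Shift.* Set

$$\zeta=\frac{\sum_ia_i^2b_i^2+\nu^4}{\|u\|^3},\qquad \rho=\sum_i\frac{a_ib_i(a_i+b_i)}{a_i^2+b_i^2+\zeta^2},\qquad \vartheta=C_1\Big(\rho+\frac{C_2\,\nu^5}{\nu^4+\rho^4}\Big).$$

The last fraction is omitted when $\mu=0$.

*Step 3. Smoothing parameter.* Set $\tilde R_i=s_i-H(s_i+\vartheta,z_i^2)$ and $\tau=\kappa^2\|\tilde R\|^2$.

*Step 4. Value.* Set $\Psi_i(u)=s_i-H(s_i+\vartheta,\ z_i^2+\tau)$.

The integrals are polynomials in $(\mu,u)$, and only $\zeta^2$ is used. So $\Psi$ is rational on each of the $2m+1$ sets

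$$\{\mu=0\}\setminus\Gamma_0,\qquad \{\mu=-u_j>0\},\quad j=1,\dots,2m.\tag{3}$$

It is also positively homogeneous of degree one.

Below, $\lesssim$ and $\asymp$ hide positive constants that depend only on $m$. Note that $\mu\le\delta/2\le\|u\|$. Put $\omega_j=\delta^2/(\delta^2+u_j^2)$.

**Lemma 3.1.** *On $\{\mu>0\}$ the function $\nu$ is $C^2$, and*

$$\nu\asymp\mu,\qquad|\partial_j\nu|\lesssim\frac{\mu^2}{\mu^2+u_j^2}\le\omega_j,\qquad\|\nabla^2\nu\|\lesssim\frac1\mu.$$

*Consequently $\nu^4$ and $\nu^5$ are $C^2$ on $R^{2m}$.*

**Proof.** Suppose a polynomial $h(\xi,u)$ vanishes at $\xi=\mu(u)$ whenever $\mu(u)>0$. Since $\mu$ is Lipschitz,

$$\int_{\mu(u)}^{\mu(u')}h(\xi,u')\,d\xi=O(\|u'-u\|^2).$$

So $\int_0^\mu h\,d\xi$ has the continuous gradient $\int_0^\mu\nabla_uh\,d\xi$. This applies to $\xi^k\pi$ and to $\xi^k\partial_j\pi$. Thus $I_k$ is $C^2$, and its derivatives are taken under the integral sign.

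By homogeneity, assume $\mu=1$, and let $B=\prod_j(1+u_j^2)$. Each factor $(\xi+u_j)^2/(1+u_j^2)$ has the form $(\xi\cos\theta+\sin\theta)^2$. Hence $\pi/B$ ranges in a compact set of nonzero nonnegative polynomials in $\xi$, and $I_0\asymp I_1\asymp B$. The first and second $u$-derivatives of $\pi$ are $\lesssim B$ for $\xi\in[0,1]$. Therefore $\nu\asymp1$, and its first two derivatives are bounded.

If $|u_j|>1$, then $u_j>1$ and $\partial_j\pi=(2/u_j+O(u_j^{-2}))\pi$. The term $2/u_j$ cancels in $\partial_j\log(I_1/I_0)$, so $\partial_j\nu=O(u_j^{-2})$.

Finally, $\nu^4$, $\nu^5$ and their first two derivatives tend to zero as $\mu\to0$. □

**Lemma 3.2.** *There are $C_1,C_2,C_3>0$, depending only on $m$, such that outside $\Gamma$ the function $\vartheta$ is $C^2$ and*

$$3\delta\le\vartheta\le C_3\delta,\qquad|\partial_j\vartheta|\lesssim\omega_j.$$

*Near each strictly complementary point, $\nabla^2\vartheta=O(1/\delta)$ outside $\Gamma$.*

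**Proof.** If $|u_j|\le\delta$, then $\omega_j\ge1/2$. If $|u_j|>\delta$, then the other member $u_{j'}$ of its pair satisfies $|u_{j'}|\le\delta/2$.

The function $\zeta$ is $C^2$ away from the origin and positive outside $\Gamma$. Also $\zeta\lesssim\delta^2/\|u\|\lesssim\delta$. The two cases above give $|u_j|u_{j'}^2/\|u\|^3\lesssim\omega_j$. Together with $\delta^2/\|u\|^2\lesssim\omega_j$ and Lemma 3.1, this yields $|\partial_j\zeta|\lesssim\omega_j$.

Consider the summand of $\rho$ as a function of three real variables:

$$F(a,b,\zeta)=\frac{ab(a+b)}{a^2+b^2+\zeta^2}=b+\frac{b(ab-b^2-\zeta^2)}{a^2+b^2+\zeta^2}.$$

It is homogeneous of degree one and smooth away from the origin, so its gradient is bounded. It is symmetric in $a$ and $b$, and $|F|\le2|\min(a,b)|$. The second expression gives $|F_a|\lesssim\delta^2/a^2$ when $|a|>\delta$ and $|b|,\zeta\lesssim\delta$. Hence

$$|\rho|\lesssim\delta,\qquad|\partial_j\rho|\lesssim\omega_j.$$

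Summands with $a_i,b_i\ge0$ are nonnegative, and the others are at least $-2\mu$. If $\mu<\delta/(2\sqrt m)$, then some pair has $a_i,b_i\ge\delta/(2\sqrt m)$, and its summand is $\gtrsim\delta$. So there is $\eta=\eta(m)>0$ such that $\mu\le\eta\delta$ implies $\rho\ge\eta\delta$. In particular $\nu^4+\rho^4\asymp\delta^4$ outside $\Gamma$.

Let $\Lambda=\nu^5/(\nu^4+\rho^4)\ge0$. If $\mu>\eta\delta$, then $\Lambda\gtrsim\delta$. Choose $C_2$ so that $\rho+C_2\Lambda\ge\eta\delta$ in this case too, and take $C_1=3/\eta$. This gives the bounds on $\vartheta$.

As a function of $(\nu,\rho)$, $\Lambda$ has bounded gradient and Hessian $O(1/\delta)$, and $|\Lambda_\nu|\lesssim\mu^4/\delta^4$. Also $\rho$ is $C^2$ outside $\Gamma$ and near each strictly complementary point. The remaining claims follow from Lemma 3.1 and the chain rule. □

## 4. Global properties of the reformulation

The next lemma compares $\Psi$ with the smoothing function $s-\sqrt{z^2+t^2}$ for a frozen $t$.

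**Lemma 4.1.** *Let $p$ be large enough, depending only on $m$ and $\varepsilon$. Outside $\Gamma$, all denominators in Algorithm 3.1 are nonzero, $\Psi$ is $C^2$, and $t=\sqrt\tau$ satisfies*

$$\kappa\delta/2\le t\le2\kappa\delta,\qquad\|\Psi-R\|\le\varepsilon\delta.$$

*Put $w=\sqrt{z^2+t^2}$, $D=z/w$, $c=t/w$ and $N=\|\dot s-D\dot z\|+\|c^2\dot z\|$. Then*

$$\dot\Psi=\dot s-D\dot z-cJ\quad\text{for a vector }J\text{ with}\quad\|J\|\le\varepsilon N.\tag{4}$$

**Proof.** Here $o(1)$ denotes quantities that tend to zero as $p\to\infty$, uniformly in $u$ and $\dot u$. Constants in $O(\cdot)$ depend only on $m$ and $\varepsilon$.

*Values.* We have $s_i+\vartheta\ge|z_i|+2\delta>0$ and

$$\tilde R_i=R_i-E(R_i+\vartheta,|z_i|).\tag{5}$$

By Lemma 2.1, $\|\tilde R-R\|=o(1)\delta$. This gives the bounds on $t$. Next,

$$\Psi_i=s_i-w_i-E(d_i,w_i),\qquad d_i=s_i+\vartheta-w_i\in[\delta,(C_3+1)\delta].\tag{6}$$

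Hence $\|\Psi-R\|\le\sqrt m\,t+o(1)\delta\le\varepsilon\delta$.

Put $\ell=2(C_3+1)/\kappa$ and $y_0=\ell/(\ell+2)<1$. The first argument of $E$ is at most $\ell t$ in both (5) and (6).

*The derivative of $\vartheta$.* By continuity, we may assume that all $z_i\ne0$. Since $D_i^2+c_i^2=1$, we have $|\operatorname{sign}z_i-D_i|\le c_i^2$. Therefore $\|\dot R\|\le N$.

Suppose $z_i>0$; the other case is symmetric. Then $\dot b_i=\dot R_i/2$ and $\dot a_i=\dot z_i+\dot b_i$. Moreover $w_i^2\le2(a_i^2+\delta^2)$, so $\delta^2/(\delta^2+a_i^2)\le8c_i^2/\kappa^2$. Lemma 3.2 now gives $\dot\vartheta=O(N)$.

*The derivative of $t$.* In (5) we have $|E_w|\le4c_i^2$ for large $p$. Indeed, if $|z_i|\le t$, then $c_i^2\ge1/2$ and $|E_w|\le2$. If $|z_i|>t$, then $y\le\min(y_0,\ell c_i)$, so $|E_w|=o(1)c_i^2$. Since $0\le E_d\le1/p$,

$$\|\dot{\tilde R}\|\le\|\dot R\|+\frac{\sqrt m}{p}|\dot\vartheta|+4\|c^2\dot z\|\le6N.$$

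Thus $|\dot t|\le6\kappa N$.

*The derivative of $\Psi$.* We have $\dot w=D\dot z+c\dot t$. Hence $\dot d_i=O(N)$ and $c_i^2\dot w_i=O(N)$. In (6), $y\le\min(y_0,\ell c_i)$, so $E_d$ and $E_w$ are both $o(1)c_i^3$. The derivative of $E(d_i,w_i)$ is therefore $o(1)c_iN$.

So (4) holds with $J_i=\dot t+o(1)N$, and $\|J\|\le(6\kappa\sqrt m+o(1))N\le\varepsilon N$. □

**Lemma 4.2.** *Outside $\Gamma$,*

$$2\,\dot s^T\dot\Psi\ \ge\ 4\,\dot a^T\dot b+\tfrac12\|\dot\Psi\|^2+\tfrac12\|c\dot z\|^2.\tag{7}$$

**Proof.** Let $\beta=\|c\dot z\|$. By (4), $N\le\|\dot\Psi\|+\varepsilon N+\beta$. Hence $\|J\|\le(\beta+\|\dot\Psi\|)/9$. Since $\|D\dot z\|^2=\|\dot z\|^2-\beta^2$,

$$\|\dot s-\dot\Psi\|^2=\|D\dot z+cJ\|^2\le\|\dot z\|^2-\beta^2+2\beta\|J\|+\|J\|^2\le\|\dot z\|^2-\tfrac12\beta^2+\tfrac12\|\dot\Psi\|^2.$$

Expand the left side and use $\|\dot s\|^2-\|\dot z\|^2=4\dot a^T\dot b$. □

**Theorem 4.1.** *With the parameters above, the map of Algorithm 3.1 has $2m+1$ pieces and satisfies A1–A4. It is strongly semismooth, it is $C^2$ outside $\Gamma_0$, and $\|\Psi-R\|\le\varepsilon\|R\|$ everywhere.*

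**Proof.** At a strictly complementary point we have $\mu=\zeta=\vartheta=0$ and $s_i=|z_i|>0$. All denominators are then nonzero, and $\tau=0$ and $\Psi=0$. With Lemma 4.1, this shows that the formulas on the sets (3) serve every $u\notin\Gamma_0$.

*A1 and A2.* The bound $\|\Psi-R\|\le\varepsilon\delta$ identifies the zero set and gives continuity on $\Gamma$. By (4), the Jacobian is bounded outside $\Gamma$, which is a finite union of polyhedra of dimension $m$. So $\Psi$ is Lipschitz. The gradient of $\|\Psi\|^2$ is continuous outside $\Gamma$ and is $O(\delta)$, which gives A2.

*Smoothness and A3.* Near a strictly complementary point, $R$ and $|z|$ are linear and $|z_i|$ is bounded away from zero. By Lemma 2.1, $E(d,w)$ is $d^p$ times a smooth function there. In (5) the argument $d=R_i+\vartheta$ satisfies

$$d=O(\delta),\qquad\nabla d=O(1),\qquad\nabla^2d=O(1/\delta).$$

So the $E$-term and its first two derivatives tend to zero on $\Gamma$. Hence $\tilde R$, $\tau$ and $w$ are $C^2$. The same argument applied to (6) shows that $\Psi$ is $C^2$.

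*A4.* The set $\partial\Psi(u)$ is the convex hull of the limits of Jacobians taken outside the null set $\Gamma$ [15]. By (7), these Jacobians $V$ satisfy

$$2\dot s^TV\dot u\ge4\dot a^T\dot b+\tfrac12\|V\dot u\|^2.$$

This condition is closed and convex in $V$, so it holds on $\partial\Psi(u)$. It implies (2).

*Strong semismoothness.* The map is Lipschitz and semialgebraic, hence directionally differentiable. Only points $u^*\in\Gamma$ need further attention. Let $u\notin\Gamma$ be near $u^*$, and take $\dot u=u^*$.

A pair with $(a_i^*,b_i^*)=(0,0)$ contributes nothing to $N$. For any other pair, $\dot s_i=(\operatorname{sign}z_i)\dot z_i$ and $c_i=O(t)$. Thus $N=O(t^2)=O(\|u-u^*\|^2)$. Euler's identity and (4) give

$$\Psi(u)-\Psi'(u)(u-u^*)=\Psi'(u)u^*=O(\|u-u^*\|^2).$$

Passing to limits and convex combinations extends this bound to every $V\in\partial\Psi(u)$, for all $u$ near $u^*$. □

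## 5. Optimality of the number of pieces

The lower bound holds in a wider setting. Let $K\subset R^m$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Let $K^*$ be its dual. In this section,

$$\Gamma=\{(a,b)\in K\times K^*:a^Tb=0\}.$$

Assumption A3 is needed only at the points $(e,0)$ and $(0,e)$ with $e\in\operatorname{int}K\cap\operatorname{int}K^*$. Formulas need only serve the points outside $\Gamma$.

Such vectors $e$ exist, since a separating vector would be a nonzero element of $K^*\cap(-K)$. By Moreau's decomposition, $(e,0)$ is the only point of $\Gamma$ with $a-b=e$.

We first show that $\Psi$ determines a positive function resembling a norm. The proof follows level sets in Minty's coordinates $(s,z)$ [16].

**Lemma 5.1.** *Under A1–A4 there are linear forms $l_1,l_2$ such that*

$$\chi(u)=l_1(u)-l_2(\Psi(u))>0\qquad\text{for all }u\notin\Gamma.$$

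**Proof.** Fix $e\in\operatorname{int}K\cap\operatorname{int}K^*$. Since $\Psi(a,0)=0$ for $a$ near $e$, we have $\partial_a\Psi(e,0)=0$. By A4, the matrix $U_e=\partial_b\Psi(e,0)$ is nonsingular. By A3,

$$\Psi(a,b)=(U_e+o(1))\,b\qquad\text{as }(a,b)\to(e,0).\tag{8}$$

Fix $u^0=(a^0,b^0)\notin\Gamma$ and put $\gamma=\Psi(u^0)$. By A4 with $M=I$, the $s$-block of every generalized Jacobian is nonsingular. The Lipschitz implicit function theorem [14, §7.1] gives a locally Lipschitz curve $u(r)$ with

$$u(0)=u^0,\qquad\Psi(u(r))=\gamma,\qquad z(r)=z^0+re.$$

By the mean value theorem [14, §2.6], $0\in\partial\Psi(u(r))\dot u(r)$ for almost every $r$. So $\dot a^T\dot b\le0$ by (2). Since $\dot a=\dot b+e$, this says

$$e^T\dot b\le-\|\dot b\|^2.\tag{9}$$

In particular, the speed of the curve is bounded. The level set is closed, so the curve extends to all $r\ge0$.

As $r\to\infty$, the points $u(r)/r$ stay bounded and $\Psi(u(r)/r)=\gamma/r\to0$. Every cluster point lies in $\Gamma$ and has $a-b=e$. Hence $u(r)/r\to(e,0)$. By (8) and homogeneity, $b(r)\to U_e^{-1}\gamma$. Integrating (9) gives

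$$e^T\big(b^0-U_e^{-1}\Psi(u^0)\big)\ge\int_0^\infty\|\dot b\|^2dr\ge0.\tag{10}$$

If the left side is zero, then $u(r)=u^0+r(e,0)$. In that case $\nabla\|\Psi\|^2(u^0)$ is orthogonal to $(e,0)$.

Symmetrically, with $W_e=\partial_a\Psi(0,e)$,

$$e^T\big(a^0-W_e^{-1}\Psi(u^0)\big)\ge0,\tag{11}$$

and equality makes the same gradient orthogonal to $(0,e)$.

Let $\chi(u^0)$ be the sum of the left sides of (10) and (11) over a fixed basis of $R^m$ contained in $\operatorname{int}K\cap\operatorname{int}K^*$. If $\chi(u^0)=0$, then $\nabla\|\Psi\|^2(u^0)=0$. This contradicts Euler's identity

$$(u^0)^T\nabla\|\Psi\|^2(u^0)=2\|\gamma\|^2>0.\qquad\square$$

The next lemma adapts the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem [17].

**Lemma 5.2.** *Let $\chi:R^{2m}\to R$ be positively homogeneous of degree one and positive outside $\Gamma$. If $k$ formulas for $\chi$ serve all points outside $\Gamma$, then $k\ge2m+1$.*

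**Proof.** For each formula $P_j/Q_j$, define the odd polynomial

$$h_j(u)=\int_{-1}^1r\,P_j(ru)\,Q_j(ru)\,dr.$$

Let $u\notin\Gamma$. Some formula $j$ serves $ru$ for infinitely many $r>0$. Then $P_j(ru)=r\chi(u)Q_j(ru)$ for all real $r$, and $Q_j(ru)$ is not identically zero in $r$. Hence

$$h_j(u)=\chi(u)\int_{-1}^1r^2Q_j(ru)^2dr>0.$$

Thus $\max_jh_j>0$ outside $\Gamma$. Since $\Gamma$ is nowhere dense, $\max_jh_j\ge0$ everywhere.

Suppose $k\le2m$. By the Borsuk–Ulam theorem, the odd map

$$(h_1-h_k,\dots,h_{k-1}-h_k):S^{2m-1}\to R^{k-1}$$

has a zero $u$. All $h_j(u)$ have a common value. It is nonnegative, and so is its negative, which is the common value at $-u$. So all $h_j$ vanish at both $u$ and $-u$. But $\Gamma\cap(-\Gamma)=\{0\}$, so one of these two points lies outside $\Gamma$. This is a contradiction. □

**Theorem 5.1.** *For every proper cone $K\subset R^m$, a map satisfying A1–A4 needs at least $2m+1$ pieces. For $K=R^m_+$ the least number of pieces is exactly $2m+1$.*

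**Proof.** Each formula for $\Psi$ gives a formula for the function $\chi$ of Lemma 5.1, with the same denominator. Apply Lemma 5.2, and then Theorem 4.1. □

For example, the cone of positive semidefinite matrices of order $n$ needs at least $n^2+n+1$ pieces. Assumption A2 cannot be dropped, since for $m=1$ the function $\min(a,b)$ satisfies the other three assumptions with two pieces.

**Corollary 5.1.** *Let $\varphi$ be a piecewise rational NCP function satisfying A1–A4 with $m=1$. Then $\Psi=(\varphi(a_i,b_i))_{i\le m}$ needs at least $3^m$ pieces.*

**Proof.** Let $r_1,\dots,r_k$ be the distinct rational functions that agree with $\varphi$ on nonempty open sets. The union of these open sets is dense.

By Euler's identity, each $r_l$ is homogeneous. In lowest terms, its numerator and denominator are therefore coprime binary forms, whose only possible common zero is the origin. By continuity, $r_l$ serves every nonzero point in the closure of its open set. Theorem 5.1 gives $k\ge3$.

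Each of the $k^m$ maps $(r_{l_1},\dots,r_{l_m})$ agrees with $\Psi$ on an open set. In any finite list of formulas for $\Psi$, one formula agrees with it on a smaller open set, and hence identically. □

## 6. Quadratic convergence

We finally check that the saving does not harm Newton's method. Let $\Psi$ be the map of Theorem 4.1, and let

$$\Phi(x,\lambda)=\big(\nabla_xL(x,\lambda),\ \Psi(-g(x),\lambda)\big).$$

For a symmetric matrix $B$ and $V\in\partial\Psi(-g(x),\lambda)$, define the Newton matrix $\mathcal J$ by

$$\mathcal J(\dot x,\dot\lambda)=\big(B\dot x+\nabla g(x)\dot\lambda,\ \ V(-\nabla g(x)^T\dot x,\dot\lambda)\big).$$

**Assumptions** at a KKT pair $(x^*,\lambda^*)$.

- **B1:** $f$ and $g$ have locally Lipschitz second derivatives.
- **B2:** The gradients of the active constraints are linearly independent.
- **B3:** $\dot x^T\nabla^2_{xx}L(x^*,\lambda^*)\dot x>0$ whenever $\dot x\ne0$ and $\nabla g_i(x^*)^T\dot x=0$ for all $i$ with $\lambda_i^*>0$.

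These are the conditions used for the Fischer–Burmeister function [18]. They do not include strict complementarity.

**Theorem 6.1.**

1. *If $B$ is positive definite and $\Psi(-g(x),\lambda)\ne0$, then $\mathcal J$ is nonsingular. No constraint qualification is needed.*
2. *Under B1–B3, Newton's method for $\Phi=0$, with $B=\nabla^2_{xx}L$ and any choice of $V$, converges locally Q-quadratically to $(x^*,\lambda^*)$.*

**Proof.** For a kernel vector of $\mathcal J$, put $\dot a=-\nabla g^T\dot x$ and $\dot b=\dot\lambda$. Then $V\dot u=0$ and $\dot a^T\dot b=\dot x^TB\dot x$.

In case 1, (7) gives $\dot x=0$ and $\dot z=0$. Hence $\dot\lambda=0$.

In case 2, consider first the point $(x^*,\lambda^*)$, and let $u^*=(-g(x^*),\lambda^*)$. If $(a_i^*,b_i^*)\ne(0,0)$, then $c_i\to0$ and $D_i\to\pm1$ as $u\to u^*$. By (4),

$$(V\dot u)_i=2\dot b_i\ \text{ if }a_i^*>0,\qquad(V\dot u)_i=2\dot a_i\ \text{ if }b_i^*>0.$$

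So $\dot\lambda_i=0$ for inactive constraints, and $\nabla g_i^T\dot x=0$ when $\lambda_i^*>0$. By (2) and B3, $\dot x=0$. By B2, $\dot\lambda=0$.

By upper semicontinuity of $\partial\Psi$, the matrices $\mathcal J$ have uniformly bounded inverses near $(x^*,\lambda^*)$. With $\Delta=(x-x^*,\lambda-\lambda^*)$, Theorem 4.1 and B1 give $\Phi(x,\lambda)-\mathcal J\Delta=O(\|\Delta\|^2)$. The next error is therefore $O(\|\Delta\|^2)$, as in [19]. □

## 7. Conclusions

For $m$ inequality constraints, the least numbers of rational pieces are as follows.

| Class of reformulations | Least number of pieces |
|---|---|
| Continuous, with zero set $\Gamma$ | $m+1$ |
| A1–A4 | $2m+1$ |
| A1–A4, one scalar function applied componentwise | $3^m$ |

The last two counts agree at $m=1$, where the function (1) attains both.

These results count formulas only. The degrees in Algorithm 3.1 are large, and we make no claim about its numerical efficiency. The lower bound $2m+1$ uses positive homogeneity, and we have not determined the count without it. For non-polyhedral cones we have proved only the lower bound.
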